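\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\pid}{P_{\mathrm{id}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\define}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Worst-Case Source Anonymity of Encrypted Random Walk Learning under Adversarial Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random walk decentralized learning, a user can hide that it made an update by encrypting the model for a random destination. The existing analysis of this mechanism treats random regular graphs and one curious destination. We determine its worst-case anonymity over all graphs, against a fraction $\beta$ of the users that collude, see every hop of the walk, and may even choose every hop. We assume ideal re-randomizable encryption, disregard what the content of an update says about its author, and average over honest sources whose predecessor is honest. With uniform destinations, the traffic is within total variation distance $\eps(\beta)=\beta\ln(1/\beta)/(1-\beta)$ of being independent of the source. This constant is best possible, already for passively observed simple random walks. If the iteration counter leaks, the worst-case distance becomes $\Theta(\sqrt\beta)$ for $\beta\le1/2$. Yet a coalition that is later told the authors of all other updates still identifies the source among $n$ honest users with probability at most $\eps(\beta)+3/\sqrt n$. Finally, an average of $m$ relays per update hides the source from its own destination, up to distance $\eps(\beta)+6/(m+2)$. The main tool is an inequality for the number of distinct subsequences of a word.
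\end{abstract}

\section{Introduction}
In random walk-based learning, a single model travels through a network of users, who improve it in turn with their local data. No server is needed and each step costs one message. However, a user who sees the model twice learns about the updates made in between, and the walk indicates who made them. Adding noise protects the content of the updates \cite{AyacheRouayheb,CyffersBellet,CBU}, at a cost in accuracy.

Egger, Lage, Bitar and Wachter-Zeh \cite{Egger} proposed to hide the author instead. The updating user, called the source, encrypts the model for a random destination, and the walk carries the ciphertext until it hits that destination. They design the destination distribution on random regular graphs, for a destination that remembers the last visit of the walk. Their analysis relies on approximate formulas for hitting and return times. It leaves open whether the mechanism works on other graphs, whether it survives collusion, and how much side information it tolerates.

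Related results give reason for doubt. Unencrypted gossip has no pure differential privacy for its source against a worst-case coalition as large as the vertex connectivity, and the guarantees of \cite{Guerraoui} require expansion. Crowds \cite{Crowds} does not protect against an observer of all links. Onion routing can resist such an observer \cite{ALU18}, also under adversarial delays \cite{Bruisable} and in decentralized learning \cite{Feng}, but it does so by mixing many messages. Here, only one message exists. Carrying ciphertexts on a route that ignores their addressee is an older idea \cite{Buses,YoungYung,Lai}. The question raised by \cite{Egger} is what the timing of a chain of such deliveries reveals.

We answer this question for arbitrary graphs and arbitrary routes, under the idealized encryption of Section~\ref{sec:model}. A simple attack suggests the answer. A coalition that steers the walk first tours its own members and one honest node for a long time, then adds a second honest node, and so on. When the model finally reaches it, it knows the last-added node among the $r$ honest users who have updated the model meanwhile. This is the first of these $r$ users with probability about $1/r$. If the coalition holds a fraction $\beta$ of the nodes and destinations are uniform, then $r$ is geometric and
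\begin{equation}\label{eq:eps}
\E\Big[\frac1r\Big]=\sum_{k\ge1}\frac{\beta(1-\beta)^{k-1}}{k}=\frac{\beta\ln(1/\beta)}{1-\beta}\define\eps(\beta).
\end{equation}

Our main result is that no route does better, even for extracting partial information. On every graph, the traffic is $\eps(\beta)$-close to being independent of a random honest source (Theorem~\ref{thm:main}). The constant is sharp. On complete graphs, it also bounds from below the identification probability of every destination rule that ignores the route and never selects the sender (Theorem~\ref{thm:converse}). We then allow side information. An identification probability of $\eps(\beta)+o(1)$ survives disclosure of all other authors (Theorem~\ref{thm:full}), whereas disclosure of the iteration counter already changes the order of the total variation distance (Theorem~\ref{thm:counter}).

These bounds average over the destination. A source that happens to address the coalition directly has $r=1$, and the attack exposes it. This is the case of interest in \cite{Egger}, and we protect it with a random number of relays (Theorem~\ref{thm:relay}).

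Since the route is arbitrary, mixing and hitting time estimates are unavailable. We treat the route as a word, into which the destinations are embedded greedily. Building on Chase's log-concavity theorem \cite{Chase,Vatter}, we show that the number $f_k$ of distinct subsequences of length $k$ satisfies
\begin{equation}\label{eq:words}
f_k(B)\,f_k(ABC)\le f_k(AB)\,f_k(BC)
\end{equation}
for all words $A,B,C$, and that the same holds for log-concave mixtures over $k$. To our knowledge, this inequality is new. The proofs are in the appendix.

\section{Model and Anonymity Notion}\label{sec:model}
A set $\V$ of $N$ users consists of a nonempty coalition $\C$ of $\beta N$ nodes and a set $\Ho$ of $n=(1-\beta)N\ge2$ honest nodes. A token carrying the encrypted model visits one node per time step. The sequence of visited nodes is the \emph{route}.

In iteration $g$, the token is addressed to a node $i_g$. At its next visit to $i_g$, this node decrypts and updates the model, draws $i_{g+1}$, and encrypts for it. Unless stated otherwise, we use the \emph{uniform rule}: the addresses are independent and uniform on $\V$. Unlike in \cite{Egger}, a node may draw itself, in which case it waits for the token to return. The rule requires no knowledge of the edges.

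\begin{assumption}\label{ass:crypto}
Without the key of the addressee, nothing can be learned from the token or from the duration of a hop. In particular, neither reveals the addressee or whether an update took place. The token cannot be copied, forged or tampered with.
\end{assumption}

This idealizes key-private encryption \cite{KeyPrivacy} that is re-randomized at every hop \cite{Golle}, with padded processing times.

The members of $\C$ pool their keys and observations, and follow the protocol except for routing. They see the whole route and choose each hop, based on their observations and their own random coins. We require only that every node is visited infinitely often, whatever they observe. A random walk on any connected graph is a special case, in which the coins choose the hops.

We fix an iteration $g$ and condition on $i_{g-1}$ and $i_g$ being honest, as the coalition otherwise knows $i_g$. At the moment of update $g-1$, we give the coalition the \emph{history} $i_1,\dots,i_{g-1}$. All guarantees hold conditionally on each history. The \emph{source} $S\define i_g$ is then uniform on $\Ho$. Let $r\ge1$ be the number of consecutive honest authors $S_1=S,S_2,\dots,S_r$ from iteration $g$ on. Then $\Pr(r=k)=\beta(1-\beta)^{k-1}$, and given $r$ these authors are independent and uniform on $\Ho$.

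We consider three views of the coalition.
\begin{itemize}
\item $Z_0$ is the traffic: the coins, the entire route, the times at which members are addressed or recognize a token addressed to $\C$, and the addresses they draw.
\item $Z_1$ adds the iteration counter, and hence $r$.
\item $Z_2$ further adds the authors of all iterations except $g$.
\end{itemize}
The additions represent what the model may reveal. They are therefore disclosed only after the update of $S_r$. As in \cite{Egger}, we do not count what the content of update $g$ says about its author.

\begin{definition}\label{def:anon}
For a view $Z$, let $\alpha(Z)\define\ent(S\mid Z)$, in nats. Let $\pid(Z)$ be the largest probability of guessing $S$ from $Z$. The \emph{leakage} is
\[
\Delta(Z)\define\inf_{\nu}\frac1n\sum_{a\in\Ho}\tv\big(P_{Z\mid S=a},\nu\big),
\]
where $\nu$ ranges over the distributions of a view.
\end{definition}

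The entropy $\alpha$ is the counterpart of the $\alpha$-privacy of \cite{Egger}, with the whole view in place of an estimated hitting time. The leakage is the distance from a situation in which source and view are independent, so it controls every test. In particular, $\pid\le1/n+\Delta$.

\section{Optimal Source Anonymity}
We first reduce the problem to a fixed route and study its hitting times. We then derive the anonymity guarantee and its converse.

\subsection{On the Hitting Times Along a Fixed Route}
Let $x=x_1x_2\cdots$ be a word over $\Ho$ in which each letter occurs infinitely often. Extend $S_1,\dots,S_r$ by auxiliary letters to an infinite independent uniform sequence, and put
\[
T_0=0,\qquad T_k=\min\{u>T_{k-1}:x_u=S_k\}.
\]

\begin{lemma}\label{lem:reduction}
Fix the history and the coins. There is a word $x$ as above such that $Z_0$, $Z_1$ and $Z_2$ can be generated from $T_r$, from $(r,T_r)$ and from $(r,T_r,S_2,\dots,S_r)$, respectively, using randomness independent of $(r,S_1,\dots,S_r)$.
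\end{lemma}

It thus suffices to prove our guarantees for each fixed $x$. Let $\Phi_k(s,u)$ be the probability that $T_k\le u$ when the recursion starts from $T_0=s$. It is zero for $u<s$. Greedy embedding succeeds exactly for subsequences, so for $u\ge s$,
\begin{equation}\label{eq:count}
\Phi_k(s,u)=n^{-k}f_k(x_{s+1}\cdots x_u).
\end{equation}
The next lemma is known. It is the key claim in Vatter's proof \cite{Vatter} of Chase's theorem \cite{Chase} that $f_k$ is log-concave in $k$. We include a proof for completeness.

\begin{lemma}\label{lem:chase}
If $U$ is a prefix or a suffix of $W$, then $f_k(U)/f_k(W)$ is nonincreasing on $0\le k\le|W|$.
\end{lemma}

Call a sequence $\rho=(\rho_k)_{k\ge0}$ \emph{admissible} if it is positive with $\rho_{k+1}/\rho_k$ nonincreasing, or if it is a point mass. Write $\Phi_\rho\define\sum_k\rho_k\Phi_k$, which is a finite sum at each $(s,u)$.

\begin{lemma}\label{lem:tp}
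For admissible $\rho$, $0\le s\le t$ and $v\le u$,
\begin{equation}\label{eq:tp}
\Phi_\rho(t,v)\,\Phi_\rho(s,u)\le\Phi_\rho(s,v)\,\Phi_\rho(t,u).
\end{equation}
\end{lemma}

For point masses this is \eqref{eq:words}. The lemma says that a chain of deliveries that starts late never loses further ground, when measured by the ratio of the distribution functions. This turns a comparison of distribution functions into a bound in total variation. Let $L_u\define\max\{k:T_k\le u\}$ be the number of deliveries by time $u$.

\begin{proposition}\label{prop:master}
Let $M$ have an admissible law and be independent of $(S_k)$. Suppose that
\[
\Pr(M=L_u)\le J\big(\Pr(M\le L_u)\big)\quad\text{for all }u\ge0,
\]
where $J\ge0$ and $J(\phi)/\phi$ is nonincreasing on $(0,1]$. Then
\[
\frac1n\sum_{a\in\Ho}\tv\big(P_{T_{M+1}\mid S_1=a},P_{T_M}\big)\le\int_0^1\frac{J(\phi)}{\phi}\,d\phi .
\]
\end{proposition}

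The reference law $P_{T_M}$ describes an execution in which the source is skipped altogether.

\subsection{Source Anonymity on Arbitrary Graphs}
Applying Proposition~\ref{prop:master} to the geometric variable $M=r-1$ gives our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:crypto} and the uniform rule, every graph, coalition, history and routing strategy satisfy
\[
\Delta(Z_0)\le\eps(\beta)=\frac{\beta\ln(1/\beta)}{1-\beta}.
\]
\end{theorem}

For a single curious node, the bound is $\ln N/(N-1)$. The following converse shows that the constant is exact.

\begin{theorem}\label{thm:converse}
Let $\eta>0$.
\begin{enumerate}
\item[(i)] Consider the uniform rule on any connected graph in which $\C$ induces a connected subgraph. Let $d$ be the distance from $i_{g-1}$ to $\C$. Some route along the edges gives $\pid(Z_0)\ge\eps(\beta)-d/n-\eta$.
\item[(ii)] On the complete graph, consider any random address sequence that does not depend on the route or the coalition, has no two equal consecutive terms, and almost surely contains each node infinitely often. For each $g\ge2$, some coalition of size $\beta N$, history and route give $\pid(Z_0)\ge\eps(\beta)-\eta$ and $\alpha(Z_0)\le(1-\eps(\beta))\ln n+1$.
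\item[(iii)] For each $\beta\in(0,1)$, there are connected graphs and coalitions, with fractions tending to $\beta$, on which the uniform rule and the simple random walk give $\Delta(Z_0)\ge\eps(\beta)-\eta$.
\end{enumerate}
\end{theorem}

Every connected graph has a connected coalition of each size and a history with $d=1$. By Theorem~\ref{thm:main} and part (i), the supremum of $\Delta(Z_0)$ over coalitions of size $\beta N$, histories and routes therefore lies in $[\eps(\beta)-1/n,\eps(\beta)]$ on \emph{every} connected graph. Part (ii) covers destination distributions that depend on the node and the iteration. Part (iii) shows that, in the worst case over graphs, watching the walk leaks as much as steering it.

\begin{remark}
Averaging over the source cannot be avoided. In the attack of part (i), the node added last is identified almost every time it is the source.
\end{remark}

\section{Source Anonymity under Side Information}
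A model may reveal how often it has been updated, and other users may be recognizable from their updates. We keep Assumption~\ref{ass:crypto} and the uniform rule, and start with the largest view.

\begin{theorem}\label{thm:full}
For every graph, coalition, history and routing strategy, and conditionally on $r$,
\[
\pid(Z_2)\le\frac1r+\frac3{\sqrt n},\qquad
\alpha(Z_2)\ge\Big(1-\frac1r\Big)\ln n-4.
\]
Without the conditioning, both bounds hold with $\eps(\beta)$ in place of $1/r$.
\end{theorem}

Hence no rule in Theorem~\ref{thm:converse}(ii) beats the worst-case entropy of the uniform rule by more than five nats. For comparison, $1/r$ is also the success probability of an adversary who receives $r$ distinct authors from a trusted shuffler.

The proof shows that delivery chains from different sources merge, as the chains do in the Kruskal count \cite{Kruskal}. There the deck is random and determines the jumps. Here it is adversarial and the jumps are random. The theorem also determines, to leading order in $\ln n$, what is learned about all $r$ authors jointly. Let $\lambda_r\define1+\frac12+\dots+\frac1r$.

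\begin{corollary}\label{cor:joint}
Conditionally on $r$, every routing strategy satisfies
\[
\ent(S_1,\dots,S_r\mid Z_1)\ge(r-\lambda_r)\ln n-4r.
\]
On the complete graph, for each $B$, there is a route for which this entropy is at most $(r-\lambda_r)\ln n+r\ln2$ for all $r\le B$.
\end{corollary}

Total variation is more sensitive to side information, because it also counts partial knowledge of the source.

\begin{theorem}\label{thm:counter}
For every graph, coalition, history and routing strategy, $\Delta(Z_1)\le12/\sqrt r$ conditionally on $r$, and $\Delta(Z_1)\le36\sqrt\beta$. On a ring traversed in one direction, some coalition and history give
\[
\Delta(Z_1)\ge\frac{(1-\beta)\sqrt\beta}{85},\qquad\Delta(Z_2)\ge\frac{1-\beta}{6}.
\]
\end{theorem}

\section{Source Anonymity Towards the Destination}
We now protect a source whose destination is curious. Fix $m>0$ and let $q\define2/(m+2)$. After its update, each author draws independent $M_1,M_2$ with $\Pr(M_j=k)=q(1-q)^k$ for $k\ge0$. It then draws $M_1+M_2$ relays and a destination, independently and uniformly from $\V$. It wraps the ciphertext in one layer per relay, as in \cite{Chaum}. Each relay, once addressed, removes its layer at the next visit of the token. We extend Assumption~\ref{ass:crypto} to layers: a token hides their number, and removing one reveals only the inner token.

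The mean number of relays is $m$. On a random walk, the mean time per update thus grows by the factor $m+1$. Relays do not change the model, so the model does not reveal their number.

As before, the source and the previous author are honest. The view $Z$ consists of the route, all traffic observations of the coalition, the time at which the token becomes addressed to the source, the iteration counter, and the authors of all other iterations.

\begin{theorem}\label{thm:relay}
For every graph, coalition and routing strategy, and conditionally on any destination, including one in $\C$,
\[
\Delta(Z)\le\eps(\beta)+\frac6{m+2}.
\]
If $k$ prescribed iterations, each with an honest previous author, are known to share one honest source, then the leakage about that source is at most $k$ times this bound.

Conversely, suppose that the relays are independent and uniform, and that their number is drawn independently from any law with mean $m$. Let the graph and $\C$ be as in Theorem~\ref{thm:converse}(i), let $d$ be the distance of the token from $\C$ when it becomes addressed to the source, and let the destination be in $\C$. For every $\eta>0$, some route gives
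\[
\pid(Z)\ge\max\Big\{\eps(\beta),\frac1{m+1}\Big\}-\frac dn-\eta.
\]
\end{theorem}

Among schemes with uniform relays, our choice is therefore optimal within a factor of seven as $n\to\infty$ for fixed $\beta$ and $m$.

\section{Numerical Evaluations}
We evaluate the closed-form bounds. For $\beta=0.01$, $0.1$ and $0.5$, the leakage $\eps(\beta)$ is about $0.047$, $0.256$ and $0.693$. For $N=300$, the size used in \cite{Egger}, and one curious node, Theorem~\ref{thm:main} gives $\Delta(Z_0)<0.02$. If that node is the destination and $m=100$, Theorem~\ref{thm:relay} gives $\Delta(Z)<0.08$. Both values hold for every topology and every route.

\section{Conclusion}
Under ideal encryption, the mechanism of \cite{Egger} provides anonymity without any regularity or expansion of the network. With uniform destinations, the worst-case leakage of its traffic is exactly $\beta\ln(1/\beta)/(1-\beta)$. The same quantity governs identification and entropy when all other authors are disclosed, and relays extend the protection to a curious destination. Our results do not cover adversaries that copy the token or recognize a user from the content of its update. Protocols in which honest nodes monitor the route fall outside our converses and may do better.

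\begin{thebibliography}{99}
\bibitem{AyacheRouayheb} G.~Ayache and S.~El Rouayheb, ``Private weighted random walk stochastic gradient descent,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, pp.~452--463, 2021.
\bibitem{CyffersBellet} E.~Cyffers and A.~Bellet, ``Privacy amplification by decentralization,'' in \emph{AISTATS}, 2022.
\bibitem{CBU} E.~Cyffers, A.~Bellet, and J.~Upadhyay, ``Differentially private decentralized learning with random walks,'' in \emph{ICML}, 2024.
\bibitem{Egger} M.~Egger, S.~Lage, R.~Bitar, and A.~Wachter-Zeh, ``Source anonymity for private random walk decentralized learning,'' arXiv:2505.07011, 2025.
\bibitem{Guerraoui} R.~Guerraoui, A.-M.~Kermarrec, A.~Kucherenko, R.~Pinot, and S.~Voitovych, ``On the inherent anonymity of gossiping,'' in \emph{DISC}, 2023.
\bibitem{Crowds} M.~K.~Reiter and A.~D.~Rubin, ``Crowds: Anonymity for web transactions,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~1, no.~1, pp.~66--92, 1998.
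\bibitem{ALU18} M.~Ando, A.~Lysyanskaya, and E.~Upfal, ``Practical and provably secure onion routing,'' in \emph{ICALP}, 2018.
\bibitem{Bruisable} M.~Ando, A.~Lysyanskaya, and E.~Upfal, ``Bruisable onions: Anonymous communication in the asynchronous model,'' Cryptology ePrint Archive, Paper 2024/885, 2024.
\bibitem{Feng} C.~Feng \emph{et al.}, ``UnlinkableDFL: A framework for network-layer unlinkability in decentralized federated learning,'' arXiv:2602.21343, 2026.
\bibitem{Buses} A.~Beimel and S.~Dolev, ``Buses for anonymous message delivery,'' \emph{J. Cryptology}, vol.~16, no.~1, pp.~25--39, 2003.
\bibitem{YoungYung} A.~L.~Young and M.~Yung, ``The drunk motorcyclist protocol for anonymous communication,'' in \emph{IEEE CNS}, 2014.
\bibitem{Lai} R.~W.~F.~Lai, H.~K.~F.~Cheung, S.~S.~M.~Chow, and A.~M.-C.~So, ``Another look at anonymous communication,'' in \emph{Mycrypt}, 2016.
\bibitem{Chase} P.~J.~Chase, ``Subsequence numbers and logarithmic concavity,'' \emph{Discrete Math.}, vol.~16, pp.~123--140, 1976.
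\bibitem{Vatter} V.~Vatter, ``Log-concavity of subsequence counts of words,'' arXiv:2608.22147, 2026.
\bibitem{KeyPrivacy} M.~Bellare, A.~Boldyreva, A.~Desai, and D.~Pointcheval, ``Key-privacy in public-key encryption,'' in \emph{ASIACRYPT}, 2001.
\bibitem{Golle} P.~Golle, M.~Jakobsson, A.~Juels, and P.~Syverson, ``Universal re-encryption for mixnets,'' in \emph{CT-RSA}, 2004.
\bibitem{Kruskal} J.~C.~Lagarias, E.~Rains, and R.~J.~Vanderbei, ``The Kruskal count,'' arXiv:math/0110143, 2001.
\bibitem{Chaum} D.~Chaum, ``Untraceable electronic mail, return addresses, and digital pseudonyms,'' \emph{Commun. ACM}, vol.~24, no.~2, 1981.
\bibitem{Mineka} J.~Mineka, ``A criterion for tail events for sums of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~25, pp.~163--170, 1973.
\end{thebibliography}

\appendix
Throughout, $t_a$ is the position of the first occurrence of $a$ in $x$.

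\subsection{Proof of Lemma~\ref{lem:reduction}}
\begin{proof}
Until $S_r$ updates, the token is addressed to honest nodes. By Assumption~\ref{ass:crypto}, the coalition observes during this period what it would observe if it were never addressed. With the coins fixed, the route therefore follows a fixed sequence that contains every node infinitely often. Let $x$ be the part of this sequence after update $g-1$, with the members of $\C$ deleted.

Then $T_r$ determines the time of the update of $S_r$ and the traffic up to that time. The next address is uniform on $\C$, and all later ones are uniform on $\V$, independently of $(r,S_1,\dots,S_r)$. These addresses, $T_r$ and the disclosed side information determine the rest of the view.
\end{proof}

The coins are part of the view and are independent of the addresses. Bounds on $\Delta$, $\pid$ and $\alpha$ for fixed coins can thus be averaged over the coins.

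\subsection{Proof of Lemma~\ref{lem:chase}}
\begin{proof}
By reversal, it suffices to treat prefixes. We use induction on the length, the empty word being trivial. Suppose the claim holds for $W$. For each letter $b$ of $W$, let $U_b$ be the prefix preceding its last occurrence. Sorting subsequences by their last letter gives
\[
\frac{f_{k+1}(W)}{f_k(W)}=\sum_b\frac{f_k(U_b)}{f_k(W)},
\]
which is nonincreasing on $0\le k\le|W|$ by hypothesis.

Now append a letter $c$, and read $f_{k-1}(U_c)$ as zero if $c$ does not occur in $W$. Only subsequences ending in $c$ can be new. So for $1\le k\le|W|$,
\[
\frac{f_k(Wc)}{f_k(W)}=1+\frac{f_{k-1}(W)}{f_k(W)}\Big(1-\frac{f_{k-1}(U_c)}{f_{k-1}(W)}\Big).
\]
Both factors on the right are nonnegative and nondecreasing in $k$. The ratio $f_k(W)/f_k(Wc)$ equals one at $k=0$ and zero at $k=|W|+1$, so it is nonincreasing on the whole range. For a prefix $U$ of $W$, multiply it by $f_k(U)/f_k(W)$ for $k\le|W|$, and note that $f_{|W|+1}(U)=0$.
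\end{proof}

\subsection{Proof of Lemma~\ref{lem:tp}}
\begin{proof}
The point mass at $m$ is the pointwise limit of the admissible sequences $\delta^{|k-m|}$ as $\delta\downarrow0$. We may therefore assume that $\rho$ is positive. Then $\Phi_\rho(y,u)\ge\rho_0>0$ for $u\ge y$, and the shifted sequence $\rho'_k\define\rho_{k+1}$ is also positive and admissible.

Fix $s\le t$. We prove \eqref{eq:tp} by induction on $u$, for all $v\le u$ and all such $\rho$ at once. If $v<t$, the left side vanishes, and if $v=u$, both sides agree. This settles $u\le t$. For $u>t$, it suffices to treat $v=u-1$, since smaller $v$ then follow from the hypothesis for $u-1$.

Let $u^-$ be the last position before $u$ that carries the letter $x_u$, or zero if there is none. For $k\ge1$, we have $T_k=u$ exactly when $S_k=x_u$ and $u^-\le T_{k-1}\le u-1$. Hence, for $y\in\{s,t\}$,
\begin{multline*}
\Phi_\rho(y,u)-\Phi_\rho(y,u-1)\\
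=\tfrac1n\big[\Phi_{\rho'}(y,u-1)-\Phi_{\rho'}(y,u^--1)\big].
\end{multline*}
Equivalently,
\begin{equation}\label{eq:growth}
\frac{\Phi_\rho(y,u)}{\Phi_\rho(y,u-1)}=1+\frac{F(y)\,G(y)}{n},
\end{equation}
with the nonnegative factors
\[
F(y)=\frac{\Phi_{\rho'}(y,u-1)}{\Phi_\rho(y,u-1)},\quad
G(y)=1-\frac{\Phi_{\rho'}(y,u^--1)}{\Phi_{\rho'}(y,u-1)}.
\]
The induction hypothesis for $\rho'$ gives $G(t)\ge G(s)$.

The factor $F(y)$ is the mean of the nonincreasing function $k\mapsto\rho_{k+1}/\rho_k$ under the weights $\rho_k\Phi_k(y,u-1)$. The word $x_{t+1}\cdots x_{u-1}$ is a suffix of $x_{s+1}\cdots x_{u-1}$. By \eqref{eq:count} and Lemma~\ref{lem:chase}, passing from $y=s$ to $y=t$ multiplies the weights by a nonincreasing function of $k$. Two nonincreasing functions have nonnegative covariance, so $F(t)\ge F(s)$.

Thus \eqref{eq:growth} is at least as large for $y=t$ as for $y=s$. This is \eqref{eq:tp} for $v=u-1$.
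\end{proof}

\subsection{Proof of Proposition~\ref{prop:master}}
\begin{proof}
Let $\rho$ be the law of $M$. Put $\mu_s(u)\define\Phi_\rho(s,u)-\Phi_\rho(s,u-1)$ and $\phi_u\define\Phi_\rho(0,u)=\Pr(M\le L_u)$. Then $\mu_0$ is the law of $T_M$, and $\mu_{t_a}$ is the law of $T_{M+1}$ given $S_1=a$. Sums over $u$ below are restricted to $\phi_u>0$.

Lemma~\ref{lem:tp} gives $\Phi_\rho(t_a,u-1)\le\Phi_\rho(t_a,u)\,\phi_{u-1}/\phi_u$. Therefore
\[
\mu_{t_a}(u)\ge\mu_0(u)\,\frac{\Phi_\rho(t_a,u)}{\phi_u},
\]
and
\begin{align*}
\tv(\mu_{t_a},\mu_0)&=\sum_u\big(\mu_0(u)-\mu_{t_a}(u)\big)_+\\
&\le\sum_u\mu_0(u)\Big(1-\frac{\Phi_\rho(t_a,u)}{\phi_u}\Big).
\end{align*}
The average of $\Phi_\rho(t_a,u)$ over $a$ is $\Pr(T_{M+1}\le u)=\phi_u-\Pr(M=L_u)$. The average distance is hence at most
\[
\sum_u(\phi_u-\phi_{u-1})\frac{J(\phi_u)}{\phi_u}\le\int_0^1\frac{J(\phi)}{\phi}\,d\phi,
\]
because the integrand is nonincreasing.
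\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The variable $M=r-1$ has the admissible law $\rho_k=\beta(1-\beta)^k$, which satisfies $\rho_k=\frac{\beta}{1-\beta}(1-\Pr(M\le k))$. Since $L_u$ is independent of $M$, we can average this identity over $k=L_u$. Also, $\Pr(M=L_u)\le\Pr(M\le L_u)$. So Proposition~\ref{prop:master} applies with
\[
J(\phi)=\min\Big\{\phi,\frac{\beta(1-\phi)}{1-\beta}\Big\}.
\]
The two terms agree at $\phi=\beta$, and the integral equals
\[
\beta+\frac{\beta}{1-\beta}\Big(\ln\frac1\beta-(1-\beta)\Big)=\eps(\beta).
\]
Lemma~\ref{lem:reduction} and data processing finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
\emph{(i)} Number the honest nodes $1,\dots,n$ so that each set $\C\cup\{1,\dots,j\}$ induces a connected subgraph. First move the token to $\C$ along a shortest path. Then, in phase $j=1,\dots,n$, repeat $B$ times a closed walk that visits exactly the nodes of $\C\cup\{1,\dots,j\}$. Afterwards, tour the graph forever. The coalition guesses the number of the phase in which it next updates the model.

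The source lies on the initial path with probability at most $d/n$. Suppose it does not, suppose $r<B$, and let $j=\max_{k\le r}S_k$. Node $j$ is not visited before phase $j$, so the coalition does not receive the model earlier. In phase $j$, each closed walk completes at least one of the at most $r+1$ pending deliveries. The guess is therefore $j$. By symmetry, $\Pr(S_1=j\mid r)\ge1/r$. Choose $B$ with $\Pr(r\ge B)\le\eta$ and use \eqref{eq:eps}.

\emph{(ii)} Draw $\C$ uniformly among the sets of size $\beta N$, and condition on $i_{g-1}$ and $i_g$ being honest. This event has the same probability for every address sequence. Use the attack of (i), numbering $i_{g-1}$ first and the other honest nodes in uniformly random order. The initial path now contains no further honest node.

Fix the address sequence. List the nodes other than $i_{g-1}$ in the order of their first appearance from iteration $g$ on. The list starts with $i_g$. Let $r'$ be the number of entries before the first member of $\C$. For $0\le k\le n-1$,
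\[
\Pr(r'>k)=\prod_{j=1}^k\frac{n-1-j}{N-1-j}\le(1-\beta)^k,
\]
so $\E[1/r']\ge\eps(\beta)$. Given $\C$, the source has the largest number among these $r'$ nodes with probability $1/r'$. It is then identified, provided that $r<B$. As $r$ is almost surely finite, the success probability is at least $\eps(\beta)-\eta$ for large $B$. Some coalition, history and numbering attain this average. Finally, Fano's inequality gives $\alpha\le\ln2+(1-\pid)\ln n$, and we may assume $\eta\ln n\le1-\ln2$.

\emph{(iii)} Fix an integer $L>1/\eta$, let the integer $D$ tend to infinity, and put $h=D^{L+1}$. Implied constants depend on $L$ and $\beta$. The graph is bipartite. One side has $D^L$ honest hubs. The other has honest classes $\V_1,\dots,\V_L$ of size $h$ and the class $\V_0=\C$ of size $\lceil\beta n/(1-\beta)\rceil$, where $n=Lh+D^L$. For each $0\le\ell\le L$, split both $\V_\ell$ and the hubs into $D^\ell$ equal groups, and join corresponding groups completely.

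All hubs have the same degree $\Theta(h)$. From a hub, the walk enters $\C$ with probability $\Omega(1)$, and it enters $\V_\ell$ with probability $O(D^{-\ell})$. After a visit to $\C$, the next hub is uniform. From any start, a given node of $\V_\ell$ is thus hit within four steps with probability $\Omega(1/(hD^\ell))$, and its expected hitting time is $O(hD^\ell)$. That of a hub is $O(D^L)$.

Measure time from update $g-1$, and let $U$ be the time of the next update by the coalition. Then $\E U=O(hD^L)=o(h^2)$. The coalition forms a list $\Lambda$ that contains, for each $\ell\ge1$, the nodes of $\V_\ell$ visited at positive times in $[U-hD^{\ell-1/2},U]$.

The list is short. The number of visits to $\V_\ell$ in a fixed window of this length is dominated by a binomial variable with mean $O(hD^{-1/2})$. By the Chernoff bound, it exceeds $hD^{-1/4}\ge\sqrt h$ with probability at most $2^{-\sqrt h}$ for large $D$. A union bound over the windows ending before time $h^2$ shows that $|\Lambda|\le nD^{-1/4}$ with probability $1-o(1)$.

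Next, fix $r$. Suppose that $S_1\in\V_\ell$ and that $S_2,\dots,S_r$ lie in classes of smaller index. The expected time from the update of $S_1$ to $U$ is then $O(rhD^{\ell-1})$, so $S_1\in\Lambda$ with probability $1-o(1)$ by Markov's inequality. The supposition holds for some $\ell$ with probability tending to
\[
\sum_{\ell=1}^L\frac1L\Big(\frac{\ell-1}{L}\Big)^{r-1}\ge\frac1r-\frac1L .
\]
Averaging over $r$, the event $\{S\in\Lambda,\ |\Lambda|\le nD^{-1/4}\}$ has probability at least $\eps(\beta)-1/L-o(1)$. If $S$ is uniform and independent of the view, its probability is at most $D^{-1/4}$. Hence $\Delta(Z_0)\ge\eps(\beta)-\eta$ for large $D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}
\begin{proof}
Fix $x$ and $r$, and define
\[
K\define\min\{k\ge2:t_{S_k}\ge t_{S_1}\}.
\]
If $K>k$, then $t_{S_1}$ is the strict maximum of $t_{S_1},\dots,t_{S_k}$. By symmetry, $\Pr(K>k)\le1/k$.

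\emph{Claim.} For fixed $S_2,\dots,S_k$, the choices of $S_1$ with $K\le k$ produce at most $k$ values of $T_k$.

To see this, let $y=\max_{2\le j\le k}t_{S_j}$, and run the recursion from all $t_a\le y$ simultaneously. Initially, no position exceeds $y$. In each of the $k-1$ steps, all positions that move from at most $y$ to beyond $y$ land on the same point, namely the first occurrence of the current letter after $y$. In the end, at most $k-1$ distinct positions exceed $y$. None is smaller than $y$, because the letter whose first occurrence is $y$ has been used. This proves the claim.

Given $S_2,\dots,S_r$, the time $T_r$ is a function of $T_k$ for each $k\le r$. By Lemma~\ref{lem:reduction} and the claim, the probability that a guess is correct and $K\le k$ is at most $k/n$. So $\pid\le1/k+k/n$. The choice $k=\min\{r,\lceil\sqrt n\,\rceil\}$ gives the first bound.

For the entropy, Lemma~\ref{lem:reduction} and the independence of the letters give
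\[
\alpha(Z_2)\ge\ln n-\ent(T_r\mid S_2,\dots,S_r).
\]
Given $S_2,\dots,S_r$, describe $T_r$ as follows. If $K=k\le r$, state $k$ and the value of $T_k$. There are at most $k$ such descriptions, and we give each the weight $1/(k^2(k-1))$. If $K>r$, state $S_1$, with weight $1/(rn)$. The weights sum to at most $\sum_{k=2}^r\frac1{k(k-1)}+\frac1r=1$. By Gibbs' inequality, and since $r\le K^2(K-1)$ when $K>r$,
\[
\ent(T_r\mid S_2,\dots,S_r)\le\E\ln\big(K^2(K-1)\big)+\frac{\ln n}{r}.
\]
The variable $K$ is stochastically at most $\lceil1/\xi\rceil\le1+1/\xi$, with $\xi$ uniform on $(0,1)$. The expectation is thus at most $2\,\E\ln(1+1/\xi)+\E\ln(1/\xi)=4\ln2+1<4$.

Since $r$ is part of $Z_2$, the unconditional bounds follow by averaging with \eqref{eq:eps}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:joint}}
\begin{proof}
Given $S_1,\dots,S_{k-1}$, restart the word at $T_{k-1}$. The preceding proof, applied to the remaining $r-k+1$ letters, gives
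\[
\ent(S_k\mid S_1,\dots,S_{k-1},T_r)\ge\Big(1-\frac1{r-k+1}\Big)\ln n-4.
\]
The chain rule and Lemma~\ref{lem:reduction} yield the lower bound.

For the upper bound, let $\Ho=\{1,\dots,n\}$. Let the word $W_0$ list the members of $\C$, put $W_j=(W_{j-1}\,j)^B\,W_{j-1}$, and begin the route with $W_n$. Call a letter of a word a \emph{record} if no later letter is larger. We claim that if the honest authors form a word $w$ of length at most $B$ over $\{1,\dots,j\}$, then the coalition receives the model inside $W_j$, at a position that determines the sequence of records of $w$.

This is clear for $j=0$. Otherwise, write $w=w_0\,j\,w_1\cdots j\,w_c$ with no $j$ in any $w_i$. By induction, $w_i$ is served inside copy $i+1$ of $W_{j-1}$. The coalition thus receives the model in copy $c+1$, at a position that determines the records of $w_c$. The records of $w$ are $c$ copies of $j$ followed by these, which proves the claim.

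The letter $S_k$ is a record with probability at least $1/(r-k+1)$, so on average at most $r-\lambda_r$ letters are not records. Given the view, $w$ is determined by the set of record positions, which costs at most $r\ln2$ nats, and by the other letters, which cost $\ln n$ each.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}
\begin{proof}
\emph{Upper bound.} Fix $x$ and $r$, and let $k=r-1$. We show that for all $u$,
\begin{equation}\label{eq:anti}
\Pr(L_u=k)\le\sqrt{32\Pr(L_u\ge k)/r}.
\end{equation}
Proposition~\ref{prop:master} with the constant $M=k$ then gives the bound $2\sqrt{32/r}\le12/\sqrt r$. Splitting the expectation at $r=1/\beta$ gives $\E[r^{-1/2}]\le2\sqrt\beta+\sqrt\beta$, and hence $\Delta(Z_1)\le36\sqrt\beta$.

To prove \eqref{eq:anti}, we extract a binomial part from $L_u$, a classical device for sums of independent variables (cf.\ \cite{Mineka}). Let $Y_\ell$ be binomial with parameters $\ell$ and $1/2$. Sum the identity
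\begin{multline*}
\Pr(Y_\ell=i-1)-\Pr(Y_\ell=i)\\
=\frac{2(2i-\ell-1)}{\ell+1}\Pr(Y_{\ell+1}=i)
\end{multline*}
over $i>j$, and apply the Cauchy--Schwarz inequality. Since $\E(2Y_{\ell+1}-\ell-1)^2=\ell+1$ and $\Pr(Y_{\ell+1}>j)\le\Pr(Y_\ell\ge j)$, we obtain
\begin{equation}\label{eq:binom}
\Pr(Y_\ell=j)\le2\sqrt{\Pr(Y_\ell\ge j)/(\ell+1)}.
\end{equation}

Now generate the letters in blocks. For each block, draw independent uniform letters $a,c$ and a fair coin, which decides whether the block is $ac$ or just $c$. The resulting letters are independent and uniform. Call a block \emph{free} if, after the position reached before it, $a$ occurs in $x$ strictly earlier than $c$. Given the past, this has probability $p=(1-1/n)/2\ge1/4$. A free block ends at the next occurrence of $c$, whatever its coin shows.

Whether a block is free does not depend on its own coin. We may therefore take the coins of the free blocks from a separate independent sequence. This sequence affects neither the end positions of the blocks nor which blocks are free. Let $Q$ be the number of blocks that end by time $u$, and let $\Gamma$ be the number of free blocks among them. Let $\mathcal F$ contain all the randomness except the coins of these $\Gamma$ blocks. Given $\mathcal F$, the count $L_u$ is a constant plus a copy of $Y_\Gamma$.

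Since $L_u\le2Q+1$, the event $L_u=k$ requires $Q\ge b\define\lfloor k/2\rfloor$. In that case $\Gamma\ge\Gamma_0$, the number of free blocks among the first $b$. By \eqref{eq:binom},
\[
\Pr(L_u=k\mid\mathcal F)\le2\sqrt{\Pr(L_u\ge k\mid\mathcal F)/(\Gamma_0+1)}.
\]
The variable $\Gamma_0$ is binomial with parameters $b$ and $p$, so $\E[1/(\Gamma_0+1)]\le1/((b+1)p)\le8/r$. Taking expectations and using Cauchy--Schwarz again proves \eqref{eq:anti}.

\emph{Lower bounds.} Arrange the ring as the honest nodes $1,\dots,n$ followed by $\C$, and take $i_{g-1}=n$. The lap in which the coalition receives the model reveals
\[
R=\big|\{2\le j\le r:S_j\le S_{j-1}\}\big|.
\]
Fix $r\ge2$, and write $R_a$ for the value of $R$ when $S_1=a$. Pair each $a\le\lfloor n/2\rfloor$ with $a'=a+\lceil n/2\rceil$. Then $R_{a'}-R_a$ is the indicator of $a<S_2\le a'$, an event of probability at least $1/2$.

The variable $R_a$ is a sum of $r-1$ indicators, of which only adjacent ones are dependent. Its variance is therefore at most $r$. By Chebyshev's inequality, it lies with probability at least $3/4$ in a set of at most $4\sqrt r+1\le5\sqrt r$ integers. So for some $j$,
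\begin{multline*}
\Pr(R_a\le j)-\Pr(R_{a'}\le j)\\
=\Pr(R_a=j,\,R_{a'}=j+1)\ge\frac1{20\sqrt r}.
\end{multline*}
There are at least $n/3$ disjoint pairs. The triangle inequality and Jensen's inequality give
\[
\Delta(Z_1)\ge\frac{\E[r^{-1/2};\,r\ge2]}{60}\ge\frac{1-\beta}{60\sqrt{1+1/\beta}}\ge\frac{(1-\beta)\sqrt\beta}{85}.
\]
If $S_2,\dots,S_r$ are known, then $R$ distinguishes $a$ from $a'$ whenever $r\ge2$ and $a<S_2\le a'$. This has probability at least $(1-\beta)/2$, so $\Delta(Z_2)\ge(1-\beta)/6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relay}}
\begin{proof}
Start the clock when the token becomes addressed to the source. Generate its relays by independent trials with three outcomes: an honest relay, with probability $\theta=(1-q)(1-\beta)$; a relay in $\C$, with probability $(1-q)\beta$; and a stop, with probability $q$. The list ends at the second stop. Let $\gamma=1-\theta\ge\beta$, and let $M$ be the number of honest relays before the first relay in $\C$ or the end of the list, whichever comes first.

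Reveal to the coalition the sequence of all outcomes that are not honest relays. This sequence is independent of the lengths of the runs of honest relays between its terms. Given this sequence, the argument of Lemma~\ref{lem:reduction} shows that $Z$ can be generated from $T_{M+1}$, for every value of the destination. There are two cases.

With probability $(1-q)\beta/\gamma$, the first revealed outcome is a relay in $\C$. Then $\Pr(M=j)=\gamma\theta^j$, and the proof of Theorem~\ref{thm:main} bounds the leakage by $\eps(\gamma)$.

With probability $q/\gamma$, it is a stop. Then $M$ is the sum of two runs and has the admissible law $\rho_j=(j+1)\gamma^2\theta^j$. We have $\Pr(M\le j)\ge\gamma^2\theta^j(j+1)^2/2$, and so
\[
\rho_j\le\gamma\sqrt{2\Pr(M\le j)}.
\]
Averaging over $j=L_u$ with Jensen's inequality shows that Proposition~\ref{prop:master} applies with $J(\phi)=\gamma\sqrt{2\phi}$. The leakage is at most $2\sqrt2\,\gamma$.

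Combining the two cases,
\[
\Delta(Z)\le\frac{\beta\ln(1/\gamma)}{1-\beta}+2\sqrt2\,q\le\eps(\beta)+\frac6{m+2}.
\]

For $k$ iterations with a common source, consider the simulated execution that skips the wait for the source in each of them. It is independent of $S$. By the form of Proposition~\ref{prop:master}, the bound just proved compares a real iteration with a skipped one, from any starting state and on average over $S$. Couple the real and the simulated execution optimally at each of the $k$ iterations, as long as they agree. The probability that they first differ at a given iteration is at most the expected total variation distance there, evaluated at the state of the simulated execution. This state is independent of $S$, so the average over $S$ is at most the bound above. Summing over the $k$ iterations proves the second statement.

For the converse, use the attack of Theorem~\ref{thm:converse}(i), where $r$ now counts the source and the honest relays before the first address in $\C$. Since the destination is in $\C$, we have $\E r\le m+1$, and $r$ is stochastically at most geometric with parameter $\beta$. Jensen's inequality and \eqref{eq:eps} give $\E[1/r]\ge\max\{1/(m+1),\eps(\beta)\}$.
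\end{proof}

\end{document}
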